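# The Order of von Mises and Other Two-Parameter Mixtures: Osculating Spaces, Mixture Curvature and a Criterion for Wilks' Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the limiting null law of the likelihood ratio for $K_0$ against $K$ components, for all $K_0<K$, in mixtures of a two-parameter kernel that solves an elliptic or parabolic equation in its parameters. The parameter set is compact, and the derivatives of the kernel satisfy integrability and independence conditions. We verify these for von Mises, Student (fixed degrees of freedom) and normal kernels. With a small positive floor on the weights, the limit is a maximum of $\chi^2_{2(K-K_0)}$ variables. Without a floor, it is an explicit functional of a Gaussian process; the normal kernel then needs a variance bound that keeps the information finite.

The equation is also necessary for a chi-squared limit. Take an identifiable analytic two-parameter kernel, with the same integrability and a floor. At almost every parameter, Wilks' theorem for homogeneity holds either for every $K\ge2$ or for none. It holds exactly when the mixture curvature has zero trace against a nonzero positive semidefinite matrix.

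Finally, we split the direction of each class of a cylindrical mixture on $\mathbb R^d\times\mathbb S^{m-1}$ into $m$ von Mises–Fisher components. With a floor and distinct regression blocks, the likelihood ratio is asymptotically the score statistic against Fisher–Bingham directions.

## 1 Introduction

Wave and wind directions are often too irregular for one von Mises law. The usual remedies are a richer component or more components. Aboussalah [1] studies the first remedy for cylindrical data and tests von Mises–Fisher against Fisher–Bingham directions in a fitted mixture. That test needs the number of components to be correct. We study the second remedy and its relation to the first.

Our starting point is the constraint $\|\mathbf x\|=1$, which in [1] makes the residual of the fit traceless. For the von Mises–Fisher density $f=\exp\{\vartheta^\top\mathbf x-\psi(\vartheta)\}$, the constraint implies that $e^\psi f$ and $e^\psi$ both solve $\Delta u=u$ in $\vartheta$. Hence

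$$\Delta f+2\nabla\psi^\top\nabla f=0.\tag{1}$$

The first and second derivatives of the kernel are thus linearly dependent, and the standard explicit theory of overfitted mixtures does not apply. On the circle, this degeneracy simplifies the problem. It allows $L$ merging components to move the density along every combination of derivatives of order at most $L$, and along nothing else. The tangent cone is then a linear space. We prove this for general equations of the same kind and deduce the law of the likelihood ratio at every pair of orders.

### 1.1 Related work

Chernoff [2] expressed likelihood-ratio limits through tangent cones, and Hartigan [3] showed how badly Wilks' theorem can fail for mixtures. Dacunha-Castelle and Gassiat [4] and Liu and Shao [5] obtain suprema of Gaussian processes over sets of limiting scores. Their descriptions of those sets use independence of the derivatives up to order two, a form of the strong identifiability of Chen [6], which (1) violates. Resolution of singularities gives the existence of a limit in analytic models, but not its explicit form [7].

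For von Mises mixtures, modified likelihood-ratio tests are known for one against two components with a common concentration [8, 9]. For normal mixtures with unequal variances, there are EM tests with chi-squared limits [10, 11]. Kasahara and Shimotsu [12, 13] treat $K_0$ against $K_0+1$ normal components with weights bounded away from zero. Theirs is the closest earlier result.

Several tools come from elsewhere. The count of sign changes for Gaussian combinations is due to Kalai, Moitra and Valiant [14] and follows from variation diminution [15]. Zhang and Zhang [16] used it to settle the Ho–Nguyen conjecture. Inverse inequalities for Gaussian mixtures with arbitrarily small weights appear in [17], and higher moments are bounded by lower ones in the likelihood-ratio theory of [18]. Our induction over scales follows the idea of the coarse-graining tree of Heinrich and Kahn [19]. Complex power sums were used for planar mixing measures in [20]. The mixture curvature is Amari's [21], and Marriott [22] described local mixing in the mixture geometry.

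### 1.2 Contributions

1. **Coalescence.** Near a point where the kernel solves such an equation, a signed combination of $k$ nearby components is approximately a derivative of order at most $k-1$. The relative error is uniform in the coefficients and the spacings (Proposition 4).
2. **All orders, with or without a floor.** Under Assumption 2, we obtain the tangent cone and the likelihood-ratio limit for all $K_0<K$ (Theorem 6). With a floor, this gives parameter-free conservative critical values (Corollary 7).
3. **A criterion for Wilks' theorem.** For identifiable analytic two-parameter kernels with a floor, the mixture curvature decides almost everywhere whether the homogeneity statistic has a chi-squared limit (Theorem 8).
4. **Cylindrical hierarchies.** With a floor and distinct regression blocks, the component test of [1] is asymptotically a likelihood-ratio test for the number of directional subcomponents (Theorem 9).

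**Table 1.** Status of the results. "New" means that we know of no earlier published statement.

| Result | Status | Source; what is specific |
|---|---|---|
| Prop. 3 | specialization | identifiability arguments as in [1, 23], with derivatives |
| Props. 4, 5 | new | variable coefficients; Gaussian antecedents in [14, 16, 17] |
| Thm. 6 | new | normal kernel with a floor and $K=K_0+1$ in [12, 13]; here general kernels, all orders, and no floor |
| Thm. 8 | new | the curvature is that of [21] |
| Thm. 9 | new | the score statistics are those of [1, 24, 25] |
| Lemma 10 | specialization | the argument of [14–16], with polynomial factors |
| Lemma 12 | known | a Hilbert-space form of [2, 5] |

## 2 Diffusion points and osculating spaces

Let $f(x;\theta)>0$ be probability densities with respect to a $\sigma$-finite measure $\mu$, smooth in $\theta$ on an open set $U\subset\mathbb R^2$. The *osculating space* $\mathcal O_n(\theta)$ is the span of the derivatives $\partial^\alpha f(\cdot;\theta)$ with $|\alpha|\le n$.

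**Definition 1 (Diffusion point).** A point of $U$ is a *diffusion point* if, in some smooth coordinates around it, $u=f(x;\cdot)$ solves one fixed equation

$$\text{(E)}\quad\partial_1^2u+\partial_2^2u=\beta_1\partial_1u+\beta_2\partial_2u\qquad\text{or}\qquad\text{(P)}\quad\partial_1^2u-2\partial_2u=\beta_1\partial_1u$$

for almost every $x$. The coefficients are smooth functions of $\theta$ alone.

Put $\omega=1$ in case (E) and $\omega=2$ in case (P), and give $\partial^\alpha$ the *degree* $[\alpha]=\alpha_1+\omega\alpha_2$. Let $D_0$ be the identity, and set

- $D_{2l-1}=\partial_1^l$ and $D_{2l}=\partial_1^{l-1}\partial_2$ in case (E);
- $D_i=\partial_1^i$ in case (P).

Write $e_i$ for the degree of $D_i$, so that $e_{2n}=\omega n$. Differentiating the equation lowers the power of $\partial_2$ without raising the degree. Every solution therefore satisfies

$$\partial^\alpha u=\sum_{i:\,e_i\le[\alpha]}c_{\alpha i}D_iu,\tag{2}$$

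with smooth coefficients that do not depend on $u$. In case (P), the leading term is $2^{-\alpha_2}D_{[\alpha]}$. In both cases, it follows that $\mathcal O_n(\theta)$ is the span of $D_0f,\dots,D_{2n}f$.

Fix a compact set $\Theta\subset U$ and a *floor* $\varepsilon\ge0$. The model of order $K$ consists of the densities $p_G=\int f(\cdot;\theta)\,dG(\theta)$ with

$$G=\sum_{k=1}^Kw_k\delta_{\theta_k},\qquad\theta_k\in\Theta,\quad w_k\ge\varepsilon,\quad\sum_kw_k=1.$$

The atoms may coincide. The observations $X_1,\dots,X_N$ are independent with density $p_0=p_{G_0}$, where $G_0=\sum_{j=1}^{K_0}\pi_j\delta_{\theta_j^0}$. We write

$$\hat\ell_K=\max_G\sum_n\log\frac{p_G(X_n)}{p_0(X_n)},\qquad\mathrm{LR}_N(K',K)=2(\hat\ell_K-\hat\ell_{K'}).$$

**Assumption 2.**

- **(A0)** The $\theta_j^0$ are distinct interior points of $\Theta$, and $0\le\varepsilon<\min_j\pi_j/(K-K_0+1)$.
- **(A1)** The densities $f(\cdot;\theta)$, $\theta\in\Theta$, are linearly independent.
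- **(A2)** The function $\sup_\Theta f(\cdot;\theta)$ is integrable, and $\sup_V|\partial^\alpha f(\cdot;\theta)|/p_0\in L^2(p_0)$ for every $\alpha$. Here $V$ is a bounded open neighbourhood of the true atoms if $\varepsilon>0$, and of $\Theta$ if $\varepsilon=0$.
- **(A3)** Each $\theta_j^0$ is a diffusion point, and the functions $D_if(\cdot;\theta_j^0)$, $i\ge0$, $j\le K_0$, are linearly independent. If $\varepsilon=0$, they remain so after adjoining the $f(\cdot;\tau)$ for all other $\tau\in\Theta$.

**Proposition 3 (Three kernels).** *Under (A0), conditions (A1)–(A3) hold for:*

1. *the von Mises kernel, with $\vartheta\in\mathbb R^2$, including the uniform law;*
2. *the Student location–scale kernel with any fixed degrees of freedom, including the Cauchy kernel;*
3. *the normal mean–variance kernel, provided that, when $\varepsilon=0$, all variances in $\Theta$ are less than twice the largest true variance.*

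The proof is in Appendix A.

## 3 Coalescing components

Fix $n\ge1$ and a diffusion point $\theta^0$ at which the $D_if$ are linearly independent. We use the coordinates of Definition 1. A *solution* means a $C^{2n+1}$ solution on a fixed neighbourhood of $\theta^0$.

The functionals $D_i|_{\theta^0}$, $i\le2n$, are independent on the span of the solutions $f(x;\cdot)$. They are therefore coordinates on a subspace of dimension $2n+1$. By continuity, so are the $D_i|_c$ for $c$ near $\theta^0$. This gives smooth solutions $u_i^c$, depending smoothly on $c$, with

$$D_lu_i^c(c)=\delta_{il},\qquad0\le i,l\le2n.$$

Since constants are solutions, we take $u_0^c=1$.

We use the distance given by $|(a,b)|_\omega=\max(|a|,|b|^{1/\omega})$. For a function $u$ and a functional $\gamma=\sum_ig_iD_i|_c$, put

$$\|u\|_{c,r}=\max_{|\alpha|\le2n+1}\ \sup_{|\theta-c|_\omega\le2r}r^{[\alpha]}|\partial^\alpha u(\theta)|,\qquad|\gamma|_r=\max_ir^{-e_i}|g_i|.\tag{3}$$

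For a signed measure $\nu$, write $\nu(u)=\int u\,d\nu$ and define

$$\nu_{c,k}=\sum_{i=0}^{2k-2}\nu(u_i^c)\,D_i|_c.$$

**Proposition 4 (Coalescence).** *There are $C,r_0>0$ with the following property. Let $1\le k\le n+1$, $|c-\theta^0|_\omega\le r_0$ and $0<r\le R\le r_0$. Let $\nu$ be a signed measure on a set of at most $k$ points that contains $c$ and lies within distance $r$ of $c$. Then every solution $u$ satisfies*

$$|\nu(u)-\nu_{c,k}(u)|\le C\,\frac rR\,|\nu_{c,k}|_R\,\|u\|_{c,R}.\tag{4}$$

A Taylor expansion does not give (4). Its remainder involves the total variation of $\nu$, and cancellation can make $\nu_{c,k}$ arbitrarily small in comparison. The relative bound is what lets us remove the floor.

**Proposition 5 (Every osculating direction is reached).** *For $1\le L\le n$, the map*

$$(\theta_1,\dots,\theta_L)\mapsto\Bigl(\sum_{k=1}^Lu_i^{\theta^0}(\theta_k)\Bigr)_{i=1}^{2L}$$

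*sends every neighbourhood of $(\theta^0,\dots,\theta^0)$ onto a neighbourhood of $0\in\mathbb R^{2L}$.*

Appendix A proves both propositions.

## 4 The likelihood ratio for the order

An *allocation* is a vector $\mathbf L=(L_1,\dots,L_{K_0})$ of positive integers. Write $|\mathbf L|=\sum_jL_j$ and $\mathcal O_{\mathbf L}=\sum_j\mathcal O_{L_j}(\theta_j^0)$. Let $\mathcal C_K\subset L^2(p_0)$ consist of the functions $g/p_0$ with $\int g\,d\mu=0$ and

$$g=g_0+\sum_{i=1}^{K-|\mathbf L|}c_if(\cdot;\tau_i),\qquad g_0\in\mathcal O_{\mathbf L},\quad c_i\ge0,\quad\tau_i\in\Theta.\tag{5}$$

Here $|\mathbf L|\le K$ if $\varepsilon=0$, and $|\mathbf L|=K$ if $\varepsilon>0$. Put $W_N(s)=N^{-1/2}\sum_ns(X_n)$. Let $W$ be a centred Gaussian process whose covariance is the inner product of $L^2(p_0)$.

**Theorem 6 (The limit at every order).** *Let $K\ge K_0$, and let Assumption 2 hold. Then*

$$2\hat\ell_K=\sup_{s\in\mathcal C_K}\{2W_N(s)-\|s\|^2\}+o_p(1)\ \xrightarrow{d}\ \sup_{s\in\mathcal C_K}\{2W(s)-\|s\|^2\}.\tag{6}$$

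*The limit is finite, and the convergence is joint over the orders $K_0,\dots,K$.*

The proof is in Appendix B. Each extra component has one of two effects in (5). It either raises the osculating order at a true atom by one, or it adds a vanishing mass elsewhere.

With a floor, $\mathcal C_K$ is a finite union of the linear spaces

$$\mathcal S_{\mathbf L}=\Bigl\{g/p_0:\ g\in\mathcal O_{\mathbf L},\ \int g\,d\mu=0\Bigr\},\qquad\dim\mathcal S_{\mathbf L}=2|\mathbf L|+K_0-1.$$

Let $Q_{\mathbf L}$ be the sum of $W(s)^2$ over an orthonormal basis of $\mathcal S_{\mathbf L}\ominus\mathcal S_{(1,\dots,1)}$.

**Corollary 7 (Positive floor).** *Let $K>K_0$, and let Assumption 2 hold with $\varepsilon>0$. Then*

$$\mathrm{LR}_N(K_0,K)\xrightarrow{d}\max_{|\mathbf L|=K}Q_{\mathbf L},\qquad Q_{\mathbf L}\sim\chi^2_{2(K-K_0)}.$$

*If $F$ is this chi-squared distribution function, that of the limit lies between $F^{\binom{K-1}{K_0-1}}$ and $F$. If $K_0=1$, the statistics $\mathrm{LR}_N(k,k+1)$, $1\le k<K$, converge jointly to independent $\chi^2_2$ variables.*

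*Proof.* Over a linear space, the supremum in (6) is the sum of $W(s)^2$ over an orthonormal basis. There are $\binom{K-1}{K_0-1}$ allocations. The events $\{Q_{\mathbf L}\le t\}$ are symmetric and convex, so the Gaussian correlation inequality [26] bounds the probability of their intersection below by the product. For $K_0=1$, the spaces are nested and their dimensions increase by two. ∎

For one von Mises component, $\mathcal S_K$ consists of the centred trigonometric polynomials of degree at most $K$. The likelihood ratio against $K$ components is then asymptotically the score test for the harmonics $2,\dots,K$. At $K=2$, this is Cox's test [24].

## 5 Mixture curvature and Wilks' theorem

The *mixture curvature* $H^{\mathrm m}_{ab}$ at $\theta$ is the part of $\partial_a\partial_bf/f$ orthogonal to the scores in $L^2(f)$. For a symmetric matrix $A$, write $H^{\mathrm m}(A)=\sum_{a,b}A^{ab}H^{\mathrm m}_{ab}$. Consider the coordinate-free condition

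$$H^{\mathrm m}(A)=0\quad\text{for some }A\succeq0,\ A\ne0.\tag{7}$$

For the von Mises–Fisher family, $\|H^{\mathrm m}(A)\|^2$ is the efficient information of [1, Section 5.1], evaluated at the traceless part of $A$. Thus (7) holds with $A=I$.

**Theorem 8 (Wilks' theorem holds at all orders or at none).** *Let the two-parameter kernel be real-analytic as a map into $L^1(\mu)$, and let (A1) hold. Assume (A2), in its form for a positive floor, at every one-component truth in the interior of $\Theta$. For Lebesgue-almost every interior point $\theta^0$, with $p_0=f(\cdot;\theta^0)$, the following are equivalent.*

1. *For some $K\ge2$ and some $\varepsilon\in(0,1/K)$, $\mathrm{LR}_N(1,K)$ has a chi-squared limit with positive degrees of freedom.*
2. *For every $K\ge2$ and every $\varepsilon\in(0,1/K)$, $\mathrm{LR}_N(1,K)\to\chi^2_{2K-2}$ in law.*
3. *Condition (7) holds at $\theta^0$.*

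*If they fail, there is $c>0$ such that $\liminf_NP\{\mathrm{LR}_N(1,K)\le t\}\ge c$ for all such $K,\varepsilon$ and all $t>0$.*

Appendix B gives the proof. The theorem assumes neither a differential equation nor (A3); both are derived from (7).

In a minimal two-parameter exponential family, (7) says that the sufficient statistic lies on an ellipse, a parabola or two parallel lines. The von Mises statistic lies on a circle and the normal statistic on a parabola. The gamma and beta families fail the condition.

## 6 Cylindrical hierarchies and the test of the von Mises–Fisher component

Let $(\mathbf x_1,\mathbf x_2)\in\mathbb R^d\times\mathbb S^{m-1}$, with $d\ge1$ and $m\ge2$. For a regression block $\eta=(\boldsymbol\alpha,\mathbf B,\mathbf S)$, let $f_{\mathrm{CG}}(\cdot\mid\mathbf x_2;\eta)$ be the $\mathcal N(\boldsymbol\alpha+\mathbf B\mathbf x_2,\mathbf S)$ density. We consider

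$$p(\mathbf x_1,\mathbf x_2)=\sum_{j=1}^Jf_{\mathrm{CG}}(\mathbf x_1\mid\mathbf x_2;\eta_j)\sum_{k=1}^Lw_{jk}f_{\mathrm{vMF}}(\mathbf x_2;\vartheta_{jk}),\qquad w_{jk}\ge\varepsilon,\quad\sum_{j,k}w_{jk}=1.\tag{8}$$

The parameters range over compact subsets of $\{\mathbf S\succ0\}$ and of $\mathbb R^m$. For $L=1$, this is the cylindrical mixture of [1]. For $\mathbf B_j=0$, it is the Euclidean-first hierarchy of that paper.

**Theorem 9 (Directional subcomponents).** *Let the observations come from a $J$-component cylindrical mixture with interior parameters, distinct regression blocks and weights $\pi_j$. Let $0<\varepsilon<\min_j\pi_j/L$. Let $\mathrm{LR}_N$ be twice the log-likelihood ratio for one against $L\ge2$ subcomponents per class in (8).*

1. *If $m=2$, then $\mathrm{LR}_N\to\chi^2_{2J(L-1)}$ in law for every $L$.*
2. *For every $m$, if $L=m$, then*
$$\mathrm{LR}_N=T_N^{\mathrm{mix}}+o_p(1)\xrightarrow{d}\chi^2_{Jq_m},\qquad q_m=\tfrac12m(m+1)-1.$$

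*Here $T_N^{\mathrm{mix}}$ is the score statistic against Fisher–Bingham components of [1, Theorem 17], computed with a $\sqrt N$-consistent null fit and a consistent estimate of the information.*

The proof is in Appendix B. Convergence in probability persists under contiguous alternatives, so the two tests in part 2 have the same local power against every such alternative. A rejection by $T_N^{\mathrm{mix}}$ therefore does not, by itself, favour Fisher–Bingham components over additional von Mises–Fisher components.

## 7 Discussion

In [1], the exponential curvature measures the information lost by an estimator. Here the mixture curvature governs tests of the order. When its trace vanishes, the two parameters of each extra component supply two new score directions with both signs. This explains the degrees of freedom $2(K-K_0)$, although the model gains $3(K-K_0)$ parameters.

**Limitations.** The limits are pointwise in the true parameter and assume independent observations and compact parameter sets. Theorem 8 concerns two-parameter kernels and excludes a null set. Theorem 9 assumes that $J$ is correct. It does not cover splitting the regression blocks, or $L\ne m$ when $m\ge3$.

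**Outlook.** On higher spheres, the analogue of Proposition 5 asks which harmonic moments $L$ points can realize, a question related to spherical designs. Calibration that is uniform as the true components merge is also left open here.

## Appendix A. Proofs for Sections 2 and 3

Write $\phi(x;a,v)$ for the normal density with mean $a$ and variance $v$. Nonzero polynomial multiples of distinct normal densities are linearly independent, as one sees by comparing their decay at $+\infty$.

**Proof of Proposition 3.** In all three cases, $\sup_\Theta f$ is integrable.

*Von Mises.* Equation (1) has the form (E), and (A2) holds because the circle is compact. The space $\mathcal O_n$ is $f$ times the trigonometric polynomials of degree at most $n$, so it has dimension $2n+1$.

It remains to exclude a relation $\sum_jT_j(\varphi)\exp(a_j\cos\varphi+b_j\sin\varphi)=0$ with distinct $(a_j,b_j)$ and nonzero trigonometric polynomials $T_j$. After a rotation, the $a_j$ are distinct. Continue the relation analytically to $\varphi=\mathrm it$. As $t\to\infty$, the $j$th term has modulus $\exp\{a_j\cosh t+O(t)\}$. One term dominates, which is impossible.

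*Student.* With $q$ degrees of freedom, write

$$f=c_q\,s^q\{s^2+(x-a)^2\}^{-\beta},\qquad\beta=(q+1)/2.$$

Differentiation gives $\partial_a^2f+\partial_s^2f=(q-1)s^{-1}\partial_sf$. Locally uniformly in the parameters, every derivative is $O((1+|x|)^{-q-1})$, which gives (A2).

Put $z=a+\mathrm is$, so that $f=c_qs^q(x-z)^{-\beta}(x-\bar z)^{-\beta}$. Consider a relation among the functions $f$, $\partial_z^lf$ and $\partial_{\bar z}^lf$, $l\ge1$, at distinct points $z_j$. Continue it analytically in $x$ towards $z_j$. There $\partial_z^lf(\cdot;z_j)$ has exact order $|x-z_j|^{-\beta-l}$. The remaining terms at $z_j$ are $O(|x-z_j|^{-\beta})$, and the terms at other points are bounded.

The coefficients of the $\partial_z^lf$ therefore vanish. So do those of the $\partial_{\bar z}^lf$, by continuation towards $\bar z_j$, and then those of the densities. These functions supply $2n+1$ independent elements of each complexified $\mathcal O_n$. This proves (A1) and (A3).

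*Normal.* The heat equation is (P) with $\beta_1=0$. The function $D_i\phi$ is $\phi$ times a polynomial of exact degree $i$, which gives (A1) and (A3). For $v<2v_0$, polynomial multiples of $\phi(\cdot;a,v)^2/\phi(\cdot;a_0,v_0)$ have an integrable envelope, locally in $(a,v)$. This gives (A2). ∎

**Lemma 10 (Sign changes).** *Let $g=\sum_{j=1}^pP_j\,\phi(\cdot;a_j,v_j)$, where $v_1\ge\dots\ge v_p>0$ and $P_j$ is a polynomial of degree at most $n_j$. Then $g$ changes sign at most $n_1+\sum_{j\ge2}(2\lfloor n_j/2\rfloor+2)$ times.*

*Proof.* A bound on strict sign changes passes to pointwise limits, so we may take the $v_j$ distinct. The case $p=1$ is clear.

For $p>1$, write $g=(\tilde g+T)*\phi(\cdot;0,v_p)$. Here $\tilde g$ has the same form as $g$, with $p-1$ terms and variances $v_j-v_p$. The distribution $T$ is a combination of derivatives of $\delta_{a_p}$ of order at most $n_p$.

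Let $T_h$ be the polynomial of degree at most $n_p$ on $I_h=[a_p-h,a_p+h]$, extended by zero, whose moments agree with those of $T$ up to order $n_p$. Scaling gives $T_h=O(h^{-n_p-1})$, so $\int|T_h|\,|x-a_p|^{n_p+1}dx=O(h)$. Hence $(\tilde g\mathbf 1_{I_h^c}+T_h)*\phi(\cdot;0,v_p)\to g$ pointwise.

Now insert a block with at most $n_p$ changes into a sequence of signs. In the interior, this adds an even number of changes, at most $n_p+2$. At an end, it adds at most $n_p+1$. Both are at most $2\lfloor n_p/2\rfloor+2$. Gaussian convolution does not increase the number of sign changes of a bounded function [15], and induction finishes the proof. ∎

The *model equation* is (E) or (P) with $\beta_1=\beta_2=0$. Give the monomial $a^{\alpha_1}b^{\alpha_2}$ the degree $[\alpha]$. Let $\mathcal H_l$ be the space of polynomial solutions of the model equation of degree at most $\omega l$. It has a basis $h_0,\dots,h_{2l}$, where $h_i$ is homogeneous of degree $e_i$ and $D_jh_i(0)=\delta_{ij}$.

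**Lemma 11 (Interpolation).** *Let $z_1,\dots,z_p\in\mathbb R^2$ be distinct.*

1. *If $k_j\ge1$ and $\sum_jk_j\le k$, the functionals $D_i|_{z_j}$, $0\le i\le2k_j-2$, are linearly independent on $\mathcal H_{k-1}$.*
2. *The $2p$ functionals $\partial_1|_{z_j},\partial_2|_{z_j}$ are linearly independent on $\mathcal H_p$.*

*Proof.* In case (E), $\mathcal H_l$ consists of the real parts of complex polynomials $P$ of degree at most $l$. Up to sign, the functionals are real and imaginary parts of derivatives of $P$. Hermite interpolation prescribes $P^{(i)}(z_j)$, $i<k_j$, in degree at most $k-1$. Likewise, the $P'(z_j)$ can be prescribed in degree at most $p$.

In case (P), write $z_j=(a_j,b_j)$ and choose $v$ with every $v+b_j>0$. The elements of $\mathcal H_l$ are

$$h(a,b)=\int P(x)\,\phi(x;a,v+b)\,dx,\qquad\deg P\le2l.$$

A nontrivial relation in part 1 gives a nonzero $g$ as in Lemma 10, with $n_j=2k_j-2$, that is orthogonal to all polynomials of degree at most $2k-2$. But $g$ changes sign at most $2k-2$ times. Some nonzero polynomial of at most that degree has the sign of $g$, a contradiction.

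For part 2, note that $\partial_2h=\frac12\partial_1^2h$ and that $\partial_1h$ corresponds to $P'$. A nontrivial relation gives a nonzero $g$ with $n_j=1$ that is orthogonal to all polynomials of degree at most $2p-1$. It has at most $2p-1$ sign changes, which is again a contradiction. ∎

**Two scaling facts.** Suppose that all derivatives of a $C^{2n+1}$ function $u$ of degree at most $E\le2n$ vanish at $c$. Then

$$\|u\|_{c,r}\le C(r/R)^{E+1}\|u\|_{c,R},\qquad r\le R.\tag{9}$$

To see this, rescale to $R=1$. The terms of (3) with $[\alpha]>E$ already carry the required factor. For the others, Taylor's formula gives $|\partial^\alpha u|\le Cr^{E+1-[\alpha]}\|u\|_{c,1}$ on the smaller ball.

Next, let $\Phi_{c,r}(a,b)=c+(ra,r^\omega b)$. Then

$$\|u_i^c\|_{c,r}\le Cr^{e_i},\qquad r^{-e_i}u_i^c\circ\Phi_{c,r}\to h_i\quad\text{as }(c,r)\to(\theta^0,0),\tag{10}$$

with convergence in $C^{2n+1}$ on bounded sets. Indeed, by (2), the derivatives of $u_i^c$ of degree below $e_i$ vanish at $c$. By (9), the rescaled function differs from its Taylor terms of degree $e_i$ by $O(r)$. The lower-order coefficients of the rescaled equation are $O(r)$. The limit is thus a homogeneous solution of the model equation with the defining derivatives of $h_i$.

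**Proof of Proposition 4.** We use induction on $k$. If the set is $\{c\}$, then $\nu=\nu_{c,k}$. This covers $k=1$. Otherwise we may take $r>0$ to be the exact radius of the set about $c$.

*Reduction.* It suffices to prove, for all solutions $u$, that

$$|\nu(u)|\le C\,|\nu_{c,k}|_r\,\|u\|_{c,r}.\tag{11}$$

Put $\tilde u=u-\sum_{i\le2k-2}D_iu(c)\,u_i^c$ and $E=\omega(k-1)$. Then $\nu(\tilde u)=\nu(u)-\nu_{c,k}(u)$, and (10) gives $\|\tilde u\|_{c,R}\le C\|u\|_{c,R}$. By (2), inequality (9) applies to $\tilde u$. Since $|\nu_{c,k}|_r\le(R/r)^E|\nu_{c,k}|_R$, applying (11) to $\tilde u$ gives (4).

*Splitting into clusters.* Suppose that (11) fails for every choice of $C$ and $r_0$. Take a sequence of counterexamples with $C\to\infty$, $c\to\theta^0$ and $r\to0$. We suppress its index.

Along a subsequence, the images of the points under $\Phi_{c,r}^{-1}$ converge. Let $z_1,\dots,z_p$ be the distinct limits, with multiplicities $k_1,\dots,k_p$. One limit is $0$ and another is at distance one from it. Hence $p\ge2$ and every $k_j<k$.

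Write $\nu=\sum_j\nu^j$ accordingly. Choose a point $c_j$ in the $j$th cluster and set $\gamma_j=(\nu^j)_{c_j,k_j}$. Each cluster has radius $o(r)$, and $\|u\|_{c_j,r/2}\le\|u\|_{c,r}$. The induction hypothesis with $R=r/2$ gives

$$\Bigl|\nu(u)-\sum_j\gamma_j(u)\Bigr|\le o(1)\,\rho\,\|u\|_{c,r},\qquad\rho=\max_j|\gamma_j|_r,\tag{12}$$

uniformly over solutions. In particular, $|\nu(u)|\le C'\rho\|u\|_{c,r}$ with a fixed $C'$. The failure of (11) therefore implies $\rho>0$ and $|\nu_{c,k}|_r/\rho\to0$.

*The limit.* In the rescaled coordinates, the coefficients of the $\gamma_j/\rho$ have maximum modulus one. Along a subsequence, they converge to those of

$$\gamma=\sum_j\sum_{i\le2k_j-2}g_{ji}D_i|_{z_j},\qquad\max_{j,i}|g_{ji}|=1.$$

Apply (12) to $u=r^{-e_l}u_l^c$ for $l\le2k-2$. By (10),

$$\gamma(h_l)=\lim r^{-e_l}\nu(u_l^c)/\rho=0.$$

Thus $\gamma$ vanishes on $\mathcal H_{k-1}$, contrary to part 1 of Lemma 11. ∎

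**Proof of Proposition 5.** Define $F(z_1,\dots,z_L)=(\sum_kh_i(z_k))_{i=1}^{2L}$ on the closed unit ball $B$ of $\mathbb R^{2L}$.

If $F(z)=0$, the measure $\sum_k\delta_{z_k}-L\delta_0$ has at most $L+1$ atoms and vanishes on $\mathcal H_L$. By part 1 of Lemma 11, it is zero, so $z=0$. The Brouwer degree of $F$ at $0$ is therefore defined. It equals $\int_B\chi(F)\det F'$ for any smooth probability density $\chi$ supported close enough to $0$ [27, Chapter 1]. Take $\chi(0)>0$.

By part 2 of Lemma 11, $\det F'\ne0$ when the $z_k$ are distinct. These configurations form a connected set of full measure, because each coincidence has codimension two. So $\det F'$ has one sign almost everywhere, and the degree is nonzero.

By (10), the maps $z\mapsto(r^{-e_i}\sum_ku_i^{\theta^0}(\Phi_{\theta^0,r}z_k))_i$ converge uniformly to $F$ on $B$. For small $r$ they have the same degree, so their images contain a neighbourhood of $0$. Undoing the scaling proves the claim. ∎

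## Appendix B. Proofs for Sections 4–6

**Lemma 12 (Chernoff's reduction).** *Let $\xi,\xi_1,\xi_2,\dots$ be independent and identically distributed in a separable Hilbert space $\mathbb H$, with $E\|\xi\|^2<\infty$. Let $\Lambda\subset\mathbb H^*$ be compact and contain $0$. Suppose that $E\lambda(\xi)=0$ on $\Lambda$ and that, almost surely, $\lambda(\xi)>-1$ on $\Lambda$.*

*Assume that the closure $S$ of $\{\lambda/\|\lambda\|:0\ne\lambda\in\Lambda\}$ is compact, and that $\sigma^2(\gamma)=E\gamma(\xi)^2$ is positive on $S$. Let $\mathcal T$ be the set of limits of $\lambda_i/t_i$ with $\lambda_i\in\Lambda$ and $t_i\downarrow0$. Put*

$$\Psi(z)=\sup_{\gamma\in\mathcal T}\{2\gamma(z)-\sigma^2(\gamma)\},\qquad Z_N=N^{-1/2}\sum_n(\xi_n-E\xi).$$

*Then $\Psi$ is finite and continuous, and*

$$2\sup_{\lambda\in\Lambda}\sum_n\log\{1+\lambda(\xi_n)\}\le\Psi(Z_N)+o_p(1).$$

*Equality holds if each $\gamma\in\mathcal T$ equals $\lim_{t\downarrow0}\lambda_t/t$ for some family $\lambda_t\in\Lambda$.*

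*Proof.* By compactness, $\sigma^2(\gamma)\ge c\|\gamma\|^2$ on the cone over $S$, which contains $\mathcal T$. The supremum defining $\Psi(z)$ may thus be restricted to $\|\gamma\|\le2\|z\|/c$. This gives finiteness and continuity.

Write $\ell(\lambda)$ for the sum of logarithms. We have $\|Z_N\|=O_p(1)$ and $\max_n\|\xi_n\|=o_p(\sqrt N)$. The averages of $\xi_n\otimes\xi_n$ converge in Hilbert–Schmidt norm. Taylor's formula therefore gives

$$2\ell(\gamma/\sqrt N)=2\gamma(Z_N)-\sigma^2(\gamma)+o_p(1),$$

uniformly on the compact set $[0,R]S$, for each fixed $R$.

On $RS$, the right side is at most $2R\|Z_N\|-cR^2+o_p(1)$. For large $R$, this is negative with probability close to one. Since $\ell$ is concave along rays and $\ell(0)=0$, the supremum may then be restricted to $\sqrt N\Lambda\cap[0,R]S$.

All limit points of these sets lie in $\mathcal T$, which gives the upper bound. For the lower bound, take a finite net in $\mathcal T\cap[0,R]S$ and approximate each of its points by $\sqrt N\lambda_{1/\sqrt N}$. ∎

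**Proof of Theorem 6.** We use Section 3 with $n=K$ at each true atom.

*Localization.* Suppose that $\varepsilon>0$. Compactness, (A1) and the integrability of $\sup_\Theta f$ allow us to apply Wald's consistency theorem [28, Theorem 5.14]. Since no weight can vanish, all fitted atoms approach the true ones in probability. We may restrict them to small closed discs in $V$. For $\varepsilon=0$, no restriction is needed.

*The Hilbert space.* Let $\mathbb H$ be the closed subspace of the Sobolev space $H^{2K+3}(V)$ whose elements solve the relevant equation on a fixed neighbourhood of each true atom. Its norm controls the $C^{2K+1}$ norm on compact subsets of $V$.

By (A2), $\xi=f(X;\cdot)/p_0(X)$ is square integrable in $\mathbb H$. Let $\Lambda$ consist of the differences $\lambda=G-G_0$. It is compact, and $\lambda(\xi)=p_G(X)/p_0(X)-1$.

*Limits of secants.* Take a sequence of nonzero $\lambda=G-G_0$. Pass to a subsequence along which all atoms and weights converge. If the limit of $G$ differs from $G_0$, then by (A1), $\lambda/\|\lambda\|$ converges to a functional with $\sigma^2>0$.

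Otherwise, let $L_j\ge1$ be the number of atoms that tend to $\theta_j^0$. Let $\nu^j$ be the corresponding part of $G$, minus $\pi_j\delta_{\theta_j^0}$. The other $K-|\mathbf L|$ atoms have weights $w_i\to0$ and limits $\tau_i$ that are not true atoms. There are no such atoms if $\varepsilon>0$.

Apply Proposition 4 with $c=\theta_j^0$, $k=L_j+1$ and $R=r_0$. It gives, in $\mathbb H^*$,

$$\nu^j=\gamma_j+o(|\gamma_j|_1),\qquad\gamma_j=\sum_{l=0}^{2L_j}\nu^j(u_l^c)\,D_l|_c.$$

Put $\rho=\sum_j|\gamma_j|_1+\sum_iw_i$, which is positive because $\lambda\ne0$. Along a subsequence, $\lambda/\rho$ converges in norm to

$$\gamma=\sum_j\sum_{l=0}^{2L_j}g_{jl}D_l|_{\theta_j^0}+\sum_{i=1}^{K-|\mathbf L|}c_i\delta_{\tau_i},\qquad c_i\ge0,\quad\sum_jg_{j0}+\sum_ic_i=0.\tag{13}$$

The coefficients are not all zero. Coinciding $\tau_i$ cannot cancel, so (A3) gives $\sigma^2(\gamma)>0$. This verifies the hypotheses of Lemma 12 and shows that every element of $\mathcal T$ has the form (13).

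*Attainment.* Let $\gamma$ have the form (13), with arbitrary $\tau_i\in\Theta$. Place mass $tc_i$ at $\tau_i$. Divide the mass $m_j=\pi_j+tg_{j0}$ equally among $L_j$ atoms. By Proposition 5, these atoms can be chosen to tend to $\theta_j^0$ as $t\downarrow0$ and to satisfy

$$\frac{m_j}{L_j}\sum_ku_l^{\theta_j^0}(\theta_{jk})=tg_{jl},\qquad1\le l\le2L_j.$$

The resulting $G_t$ has total mass one. By (A0), it respects the floor for small $t$. Proposition 4 gives $G_t-G_0=t\gamma+o(t)$.

*Conclusion.* By (A2), the derivatives of $f$ of positive order integrate to zero. The functions $\gamma(\xi)$ from (13) are therefore exactly the elements of $\mathcal C_K$. Lemma 12 gives the expansion in (6).

The central limit theorem in $\mathbb H$ gives $Z_N\to Z$ in law, and $\gamma(Z)$ is a version of $W$ on $\mathcal C_K$. Continuity of $\Psi$ gives the limit. The same $Z_N$ serves for all orders up to $K$, so the convergence is joint. ∎

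**Proof of Theorem 8.** Finitely many analytic $L^1$-valued maps have locally constant rank outside a relatively closed null set. To see this, pair them with bounded functions and consider the analytic minors.

In particular, $\partial_1f$ and $\partial_2f$ are independent outside such a set. Otherwise $f$ would be constant along a curve, contrary to (A1). We discard this set. Statement 2 clearly implies statement 1.

*Failure of statement 3 implies failure of statement 1.* Localize as before, and take $\mathbb H=H^5(V)$. If the atoms of $G$ tend to $\theta^0$, then

$$(G-\delta_{\theta^0})(u)=b^\top\nabla u(\theta^0)+\tfrac12\operatorname{tr}\{\Sigma\nabla^2u(\theta^0)\}+o(\operatorname{tr}\Sigma)\|u\|.$$

Here $b$ and $\Sigma\succeq0$ are the first two moments of $G$ about $\theta^0$. Since (7) fails, every nonzero pair $(b,\Sigma)$ with $\Sigma\succeq0$ gives a nonzero function when applied to $f$. Normalizing by $|b|+\operatorname{tr}\Sigma$ verifies the hypotheses of Lemma 12.

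Use the upper bound of that lemma for order $K$, and its equality for order one. Splitting off the scores orthogonally gives

$$\mathrm{LR}_N(1,K)\le\sup_{\Sigma\succeq0}\bigl\{2W_N(H^{\mathrm m}(\Sigma))-\|H^{\mathrm m}(\Sigma)\|^2\bigr\}+o_p(1).$$

The set $\{H^{\mathrm m}(\Sigma):\Sigma\succeq0,\operatorname{tr}\Sigma=1\}$ is compact, convex and finite-dimensional, and it excludes $0$. The linear functionals on its span that are negative on it form a nonempty open set. So $W$ is negative on it with some probability $c>0$, and on that event the limiting supremum is zero. This proves the last assertion of the theorem and excludes statement 1.

*Statement 3 yields a diffusion point almost everywhere.* Let $\mathcal N(\theta)$ be the space of symmetric $A$ for which $\sum A^{ab}\partial_a\partial_bf$ lies in the span of $\partial_1f,\partial_2f$. Outside a relatively closed null set, these spaces form an analytic bundle, and the quadratic form $\det$ has locally constant signature on them. Condition (7) says that this form is not negative definite.

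If the form takes a positive value, $\mathcal N$ has a positive definite analytic local section. Isothermal coordinates, which are analytic, put the corresponding equation in the form (E).

Otherwise the form is negative semidefinite with a nonzero kernel. A nonvanishing analytic section of that kernel is $\pm vv^\top$, with $v$ an analytic vector field. In coordinates $(a,b)$ with $v=\partial_1$, the equation reads

$$\partial_1^2f=\beta_1\partial_1f+\beta_2\partial_2f.$$

If $\beta_2$ vanished on an open set, the densities along a coordinate line would span a space of dimension at most two, contrary to (A1). Hence $\beta_2\ne0$ almost everywhere. Change the sign of $b$ if necessary, so that $\beta_2>0$, and replace $a$ by $\int\sqrt{\beta_2/2}\,da$. This gives (P).

*Independence almost everywhere.* Work in one such connected analytic chart. Suppose that $D_0f,\dots,D_if$ are dependent on a set of positive measure, with $i$ minimal. By analyticity, there is then an open set on which $D_if=\sum_{l<i}c_lD_lf$ with analytic $c_l$.

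In case (P), repeated use of $\partial_1$ and of (2) places every derivative of $f$ in the span of $D_0f,\dots,D_{i-1}f$.

In case (E), the principal symbol of this relation has degree $e_i$ and only real linear factors. It is thus coprime to the symbol of the Laplacian. Two coprime binary forms of degrees $e_i$ and $2$ generate all forms of degree $e_i+1$, since their Sylvester matrix is invertible. Every derivative of order $e_i+1$, and then of any higher order, is therefore a combination of derivatives of order at most $e_i$.

In both cases, the Taylor series confines the densities near a point to a finite-dimensional space, contrary to (A1). Countably many charts and indices suffice, so (A3) with a positive floor holds at almost every point that satisfies (7). Corollary 7 gives statement 2. ∎

**Proof of Theorem 9.** Let $(\eta_j^0,\vartheta_j^0)$ be the true parameters.

*Localization.* Finite cylindrical mixtures are identifiable [1, Theorem 12]. Suppose that (8) equals the true density. Its $J$ regression blocks must then be the $J$ distinct true blocks. Since all weights are positive, every $\vartheta_{jk}$ equals $\vartheta_j^0$ after relabelling. By Wald's theorem, we may restrict the parameters of each class to a small closed neighbourhood of the true ones.

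Let $\mathbb H$ be a Sobolev space of sufficiently high order on a neighbourhood of these sets, restricted to functions $u(\eta,\vartheta)$ that solve (1) in $\vartheta$. The cylindrical density divided by $p_0$ is square integrable in $\mathbb H$, because $\mathbf S\prec2\mathbf S_j^0$ uniformly near the $j$th class.

*Independence.* Suppose that

$$\sum_jf_{\mathrm{CG}}(\mathbf x_1\mid\mathbf x_2;\eta_j^0)\,f_{\mathrm{vMF}}(\mathbf x_2;\vartheta_j^0)\,\{s_j(\mathbf x_1,\mathbf x_2)+P_j(\mathbf x_2)\}=0,$$

where $s_j$ is the regression score in a direction $\dot\eta_j$ and $P_j$ is a polynomial.

For almost every $\mathbf x_2$, the conditional Gaussians are distinct, since a proper affine subspace meets the sphere in a null set. Restricting $\mathbf x_1$ to generic lines and comparing decay shows that each brace vanishes. Its conditional mean gives $P_j=0$ on the sphere. Then $s_j=0$, and $\dot\eta_j=0$ because the regression information is positive definite [1, Proposition 9].

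*Local form.* Put $\nu^j=\sum_kw_{jk}\delta_{\vartheta_{jk}}-\pi_j\delta_{\vartheta_j^0}$. The difference of the mixing measures is

$$\lambda=\sum_j\bigl\{\delta_{\eta_j}\otimes\nu^j+\pi_j(\delta_{\eta_j}-\delta_{\eta_j^0})\otimes\delta_{\vartheta_j^0}\bigr\}.\tag{14}$$

Let $\mathcal D_j$ be the space of derivatives at $\vartheta_j^0$, acting on solutions of (1), of order at most $L$ in part 1 and at most $2$ in part 2. We need two properties.

- **(a)** When the atoms tend to $\vartheta_j^0$, we have $\nu^j=\gamma_j+o(\|\gamma_j\|)$ with $\gamma_j\in\mathcal D_j$.
- **(b)** Every $\gamma\in\mathcal D_j$ is attained as $\nu^j=t\gamma+o(t)$, with equal weights within the class.

For part 1, these follow from Propositions 4 and 5, as in the proof of Theorem 6.

For part 2, drop the index $j$. Put $y_k=\vartheta_k-\vartheta^0$, $r=\max_k|y_k|$, $b=\sum_kw_ky_k$ and $\Sigma=\sum_kw_ky_ky_k^\top$. Let $\Sigma^\circ$ be the traceless part of $\Sigma$. Taylor's formula and (1) give, with all derivatives at $\vartheta^0$,

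$$\nu(u)=\nu(1)u+\Bigl(b-\frac{\operatorname{tr}\Sigma}{m}\nabla\psi\Bigr)^{\!\top}\nabla u+\tfrac12\operatorname{tr}(\Sigma^\circ\nabla^2u)+O(r^3)\|u\|.\tag{15}$$

The value, gradient and traceless Hessian are independent on solutions. Indeed, applied to $f_{\mathrm{vMF}}$, they span $f_{\mathrm{vMF}}$ times the polynomials of degree at most two on the sphere, a space of dimension $1+m+q_m$.

Suppose that the coefficients of $\nabla u$ and $\nabla^2u$ in (15) are both $o(r^2)$ along a sequence. A subsequential limit of the $y_k/r$ and of the weights then gives

$$\sum_kw_kz_k=0,\qquad\sum_kw_kz_kz_k^\top=cI_m,\qquad w_k\ge\varepsilon,\quad c>0.$$

The first relation makes the $m$ vectors $z_k$ dependent, while the second makes them span $\mathbb R^m$. This contradiction shows that the leading part of (15) has norm at least a constant times $r^2$, which proves (a).

For (b), any traceless symmetric matrix is the traceless part of a singular positive semidefinite matrix $\Sigma_0$: subtract its smallest eigenvalue times $I_m$. A linear image of the regular simplex with $m$ vertices gives $z_k$ with

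$$\sum_kz_k=0,\qquad\frac\pi m\sum_kz_kz_k^\top=\Sigma_0.$$

Take $y_k=\sqrt t\,z_k+tb_0$ and $w_k=(\pi+tg_0)/m$. The free choices of $g_0$, $b_0$ and $\Sigma_0^\circ$ prescribe all three coefficients in (15) to first order in $t$. This proves (b).

*Conclusion.* Normalize (14) by $\sum_j(\|\gamma_j\|+|\eta_j-\eta_j^0|)$. Property (a) and the independence above verify the hypotheses of Lemma 12, and (b) gives its equality. The tangent cone is the linear space of all directions $(\dot\eta_j,\gamma_j)_j$ with $\sum_j\gamma_j(1)=0$. For the null model, Taylor's formula gives the same description with derivatives of order at most one.

Hence $\mathrm{LR}_N$ is, up to $o_p(1)$, the sum of $W_N(s)^2$ over an orthonormal basis of the orthogonal complement of the null scores in the larger space. That complement has dimension $2J(L-1)$ in part 1 and $Jq_m$ in part 2.

In part 2, the larger space is spanned by the null scores and the functions

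$$r_j(\mathbf x)\{\mathbf x_2^\top A\mathbf x_2-E_j(\mathbf x_2^\top A\mathbf x_2)\},\qquad\operatorname{tr}A=0,$$

where $r_j$ is the posterior probability of class $j$ and $E_j$ is the mean in that class. These are the Fisher–Bingham scores of [1, Theorem 17]. Their independence verifies the nonsingularity assumed there. The proof of that theorem expands $T_N^{\mathrm{mix}}$, up to $o_p(1)$, as the quadratic form in the efficient scores at the true parameter. That form is the same sum of squares. ∎
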